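# A Second Channel Is Necessary and Sufficient for Fast Frequency Learning: A Homogenization Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low-rank networks with frozen random features have been reported to learn oscillatory targets quickly. This work identifies the ranks for which a speed-up occurs. We consider an infinitely wide three-layer ReLU or Leaky ReLU network on an interval. Its first channel already fits a smooth function $y_0$, and it is trained by gradient flow on $y_0+B\omega^{-2}\cos\omega x$. As $\omega\to\infty$, the dynamics is proved to follow a closed amplitude equation. For $1\ll B\le\omega^{\delta}$ with a small $\delta>0$, this gives the learning time together with its leading constant. At rank one the time is of order $\omega^4$, as for a kernel method. At every rank $r\ge2$, given a nonzero initial slope along a spare channel, it is of order $\omega^4B^{-1}\log B$. No depth or rank improves this by more than the logarithm. The threshold is a nonlinear effect: the second layer learns a small ripple that locks the hidden representation in phase with the target.

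**Keywords** low-rank neural networks, random features, spectral bias, feature learning, homogenization, phase locking

## 1 Introduction

Gradient descent learns high frequencies slowly. The eigenvalues of a ReLU random feature kernel on an interval decay like $\omega^{-4}$, so fitting frequency $\omega$ takes time of order $\omega^4$ [2]. Aiad, Yang and Zhang [1] study low-rank random feature (RF-LR) networks, which compose such layers through $r$ channels. Their experiments show fast training on oscillatory targets, with channels that separate by frequency. Their convergence theorem gives no rate and does not distinguish between ranks. Their specialization theorem is conditional and concerns two data points.

We therefore ask: *once the low frequencies are fitted, how many channels does it take to learn the next frequency faster than a kernel method?* One channel might seem to suffice. The network could shrink its hidden feature and steepen its second layer, which would amplify the gradient reaching the first layer. With a linear second layer, one channel does suffice (Proposition 3.2). With a ReLU second layer it does not.

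**Theorem 1.1 (informal).** *Suppose that a three-layer RF-LR network fits $y_0$ through one monotone channel, and that $B\omega^{-2}\cos\omega x$ is added to the target, with $1\ll B\le\omega^\delta$. Removing a fixed fraction of the new loss takes time of order $\omega^4$ at rank one. It takes time of order $\omega^4B^{-1}\log B$ if the network has a spare channel with nonzero outgoing slope. At any depth and any ranks, it takes time at least of order $\omega^4/B$.*

Up to constants, $B$ is the norm of the new component in the Hilbert space of the first layer. Our contributions are the following.

- **An amplitude equation** (Theorem 2.1). It describes the loss and every channel while the weights travel a distance polynomial in $\omega$. All hypotheses concern the initial state.
- **A rank threshold** (Theorems 2.2 and 2.3). Ranks one and two are separated by a power of $\omega$. Further spare channels do not change even the leading constant.
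- **Specialization by frequency** (Corollary 3.1). The occupied channel keeps the low frequencies, and the spare channel takes the new one.

Section 2 states the results, Section 3 describes the mechanism, and Section 4 lists what remains open. Proofs are in the appendices.

### 1.1 Related work

**Spectral bias.** Zhang, Zhao, Zhong and Zhou [2] analyze the ReLU Gram kernel and the slow learning of high frequencies in shallow networks. Their architecture [3] underlies [1]. Depth does not improve the spectral decay in the kernel regime [4]. Recent work bounds frequency learning times for linear approximation classes [5], and shows that the tangent kernel is statistically suboptimal on compositional targets [6]. Here we follow the training trajectory of a nonlinear composition whose kernel can grow without bound.

**Acceleration by feature learning.** The closest works are [7] and [8]. Littwin et al. [7] derive the dynamics of wide networks with a finite bottleneck, observe an acceleration, and explain it for linear networks. Bordelon, Atanasov and Pehlevan [8] use dynamical mean-field theory in a two-layer linear model to predict improved exponents for targets outside the kernel's Hilbert space. The bilinear growth in our amplitude equation is the mechanism familiar from these linear models. We prove that it operates in a nonlinear network, where it needs a second channel. We know of no earlier result on this threshold.

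**Methods.** Our proof uses a relative energy, in the tradition of Dafermos [9]. The pinning of gradient flows by fine wiggles in an energy is known from Abeyaratne, Chu and James [10]. In our problem the flow creates the wiggles itself. The summation over level sets in Lemma B.1 is in the spirit of Bourdaud and Meyer [11].

## 2 Main Results and Proof Ideas

### 2.1 Architecture and Mean-Field Equations

Let $I$ be a compact interval with integer endpoints. Let $\varphi(z)=\max(z,\alpha z)$ with $0\le\alpha<1$, and put $\kappa=1-\alpha$. The network is $\hat y=g\circ f$, where
$$f(x)=\mathbb E[w_1(L^0,b^0)\varphi(L^0x+b^0)]\in\mathbb R^r,\qquad g(z)=\mathbb E[w_2(L,b)\varphi(L\cdot z+b)].$$
This is the infinite-width form of equation (1) of [1]. We keep its frozen biases in both layers and omit its trainable offsets.

The square-integrable weights $\theta=(w_1,w_2)$ follow the gradient flow of $\mathscr L=\frac12\int_I(\hat y-y)^2$:
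$$\partial_tw_1=\int_I(y-\hat y)\nabla g(f)\,\varphi(L^0x+b^0)\,dx,\qquad \partial_tw_2=\int_I(y-\hat y)\,\varphi(L\cdot f+b)\,dx.\tag{1}$$
This vector field is continuous and compact, so solutions exist by Peano's theorem. They are global by the energy identity. Our results hold for every solution.

### 2.2 Assumptions

**Assumption 2.1 (Frozen features).** The vector $(L,b)$ is standard Gaussian in $\mathbb R^{r+1}$. The pair $(L^0,b^0)$ is either standard Gaussian or uniform on $[-1,1]^2$. In the uniform case, $I\subset[-1,1]$.

**Assumption 2.2 (Initial state).** Initially $f=f_0:=F\mathbf e_1$ on $I$, where $F$ is smooth and $F'>0$. The weight $w_2$ is a smooth function of $(L_1,b)$ with bounded derivatives. If $r\ge2$, we add $2\varepsilon L_2/(1+\alpha)$ to it, for an arbitrary fixed $\varepsilon>0$. This adds $\varepsilon z_2$ to $g$ and leaves the initial output $y_0$ unchanged.

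**Assumption 2.3 (Target).** The target is $y=y_0+B\omega^{-2}c$, where $c(x)=\cos\omega x$, $\omega\in\pi\mathbb N$ and $2\le B\le\omega^2$.

For $\ell\in(0,1)$, let $T_\ell$ be the first time at which $\mathscr L\le\ell\mathscr L(0)$.

### 2.3 The amplitude equation

Define the slow time and the normalized residual by
$$\tau=B\omega^{-4}t,\qquad R=\omega^2(y-\hat y)/B .$$
Dots denote derivatives in $\tau$. Set $m(x)=2\kappa^2/(\pi(1+x^2)^2)$ for Gaussian first-layer features, and $m=\kappa^2/8$ for uniform ones. Set also
$$n=\frac{2\kappa^2F'^3}{\pi(1+F^2)^2},\qquad G_1=\frac{y_0'}{F'},$$
$$\mathcal K(x,\tilde x)=\mathbb E[\varphi'(L_1F(x)+b)\varphi'(L_1F(\tilde x)+b)]=\frac{1+\alpha^2}{2}-\frac{\kappa^2}{2\pi}\,|\arctan F(x)-\arctan F(\tilde x)|>0 .$$
We also write $\mathcal K$ for the integral operator with this kernel.

The unknowns are functions of $(\tau,x)$: the channel amplitudes $a\in\mathbb R^r$, the slope $s$ of $g$ along the spare channel, and the residual amplitude $\rho$. With $G=G_1\mathbf e_1+s\mathbf e_2$, they solve
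$$\dot a=m\rho G,\qquad \dot s=\tfrac12\mathcal K(\rho a_2),\qquad B(1-\rho)=U:=G\cdot a+n\int_0^\tau\rho\,d\sigma,\tag{2}$$
with $a(0)=0$ and $s(0)=\varepsilon$. For $r=1$ we put $s=a_2=0$. Fix $\rho_*\in(0,1)$, and let $\tau_*$ be the first time at which $\min_I\rho=\rho_*$.

**Theorem 2.1 (Homogenized dynamics).** *Under Assumptions 2.1–2.3 there is $\delta>0$ such that, for all large $\omega$ and uniformly in $B$,*
$$\|f-f_0-\omega^{-2}a\,c\|_{H^2(I)}+\sqrt B\,\|R-\rho\,c\|_{L^2(I)}\le\omega^{-1/50}.$$
*This holds for $\tau\le\min(\tau_*,\omega^\delta)$ if $r=1$, and for $\tau\le\min(\tau_*,\delta\log\omega)$ if $r\ge2$.*

**High-level proof idea.** At each instant the second layer acquires a ripple that is in phase with the target along the current hidden curve $f$. Moving the curve by $1/\omega$ would put the earlier ripples out of phase. We compare the true velocity with the one predicted by (2), building the predicted ripple on the current curve. The energy identity then controls the phase differences between the present and all earlier times. An interpolation argument turns this into a bound on the displacement of the curve. See Appendix D.

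### 2.4 The rank threshold

Let $\lambda^2$, with $\lambda>0$, be the largest eigenvalue of $\beta\mapsto\frac12\mathcal K(m\beta)$. Put
$$K_0=\frac{\max m}{\min m},\qquad K_1=\frac{\max\mathcal K}{\min\mathcal K},\qquad \ell_*=\Big(1-\frac1{K_0K_1^2}\Big)^2<1 .$$
For uniform first-layer features, $\ell_*\le(\max F-\min F)^2$. In that case $\ell_*$ is arbitrarily small when the range of $F$ is short.

**Theorem 2.2 (Learning times).** *Under Assumptions 2.1–2.3, for each $\ell\in(0,1)$ there is $\delta_0>0$ such that the following holds as $\omega,B\to\infty$ with $B\le\omega^{\delta_0}$.*

1. *If $r=1$, then $T_\ell=(t_\ell+o(1))\,\omega^4$, where $\frac1{|I|}\int_Ie^{-2t_\ell(mG_1^2+n)}dx=\ell$.*
2. *If $r\ge2$ and $\ell>\ell_*$, then*
$$T_\ell=\Big(\frac1{2\lambda}+o(1)\Big)\frac{\omega^4\log B}{B}.$$

*Moreover, for $r=1$, large $\omega$ and every $B\in[2,\omega^2]$, one has $T_\ell\ge C^{-1}\omega^4\min(1,\omega^{\delta_0}/B)$.*

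### 2.5 Optimality over depth and rank

**Theorem 2.3 (Speed limit).** *Compose any fixed number of layers as in Section 2.1, with any ranks, scalar output, and features as in Assumption 2.1. Start from any fixed weights, with output $y_0$, and train on the target of Assumption 2.3. There is a constant $C$ such that $T_\ell\ge\omega^4/(CB)$ whenever $B\ge C/(1-\ell)$.*

## 3 Feature Learning

### 3.1 The spare channel takes the new frequency

**Corollary 3.1 (Specialization).** *In case 2 of Theorem 2.2, at time $T_\ell$,*
$$\|f-f_0\|_{C^1}\to0,\qquad\|f_1''-F''\|_{L^2}\le C\log B,\qquad\|f_2''\|_{L^2}\asymp\sqrt B,\qquad\|f_k\|_{H^2}\to0\quad(k\ge3).$$

Thus the log-ratio of the new frequency content in channels 2 and 1 is at least $(\frac12-o(1))\log B$. This is a frequency counterpart of the log-ratio growth in [1, Theorem 3.1], and it needs no hypothesis along the trajectory.

### 3.2 Mechanism of the threshold

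Theorem 2.1 says that the hidden curve stays pinned. The tangential slope of $g$ is then fixed at $y_0'/F'$, because the network must keep fitting $y_0$. In rank one this is the only slope there is. In rank two the normal slope $s$ is unconstrained, and it grows exponentially together with the transverse oscillation $a_2$.

A linear second layer cannot form a ripple, and the threshold then disappears.

**Proposition 3.2 (Linear second layer).** *Let $\hat y=\mathsf g f$, with a trainable scalar $\mathsf g$ and a rank-one first layer. Suppose that $|\mathsf g|>\|w_1\|_{L^2}$ initially, and take the target of Assumption 2.3. Then $T_\ell\le C\omega^4B^{-1}\log B$ for each fixed $\ell\in(0,1)$.*

*Remark 3.1 (The initial slope).* If $\varepsilon=0$, a rank-one solution padded with zero channels solves (1) at every rank. This is the situation for i.i.d. weights in the mean-field limit, where all channels start equal and a rotation aligns them with $\mathbf e_1$. Theorem 2.2 shows that any fixed $\varepsilon>0$ changes the learning time by a power of $\omega$.

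## 4 Conclusion

For a network whose first channel is occupied, one spare channel is necessary for a polynomial speed-up, and it is sufficient for the optimal one up to a logarithm.

The results concern one input dimension and infinite width. The exponent $\delta_0$ is small and depends on the initial state and on $\ell$. For an oscillation of unit amplitude, we prove lower bounds of order $\omega^{2+\delta_0}$ at rank one and $\omega^2$ in general. We do not prove that rank two then finishes in time $\omega^2\log\omega$. For $r\ge2$ our argument needs $\rho>0$, so the levels $\ell\le\ell_*$ also remain open.

## A Appendix Overview and Notation

Appendix B treats single layers and proves Theorem 2.3 and Proposition 3.2. Appendix C analyzes (2) and deduces Theorem 2.2 and Corollary 3.1. Appendix D proves Theorem 2.1.

We use the same letter for a weight and for the function it represents. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to weights, while $(\cdot,\cdot)$ and $\|\cdot\|_2$ refer to $L^2(I)$. The standard Gaussian density is $p$. Constants $C$ may depend on the model, the initial state, $\rho_*$ and $\ell$, but not on $\omega$, $B$ or $\delta$.

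With $u=\hat y-y_0$ we have $R=c-\omega^2u/B$. The flow and its energy identity read
$$\langle\dot\theta,(\psi,k)\rangle=\omega^2\big(R,\ \nabla g(f)\cdot\psi+k(f)\big),\qquad W:=\tfrac B2\big(\|c\|_2^2-\|R\|_2^2\big)=\int_0^\tau\|\dot\theta\|^2 .\tag{3}$$
Since $c'$ vanishes at the endpoints of $I$, two integrations by parts give
$$\omega^2(\beta c,v)=-(\beta c,v'')+O(\|\beta\|_{C^2}\|v\|_{C^1}).\tag{4}$$
We also use the Gagliardo–Nirenberg inequalities
$$\|v\|_\infty\le C\|v\|_2^{3/4}\|v\|_{H^2}^{1/4},\qquad\|v\|_{H^1}\le C\|v\|_2^{1/2}\|v\|_{H^2}^{1/2},\qquad\|v\|_{C^1}\le C\|v\|_2^{1/4}\|v\|_{H^2}^{3/4}.\tag{5}$$

## B Layer Estimates and the Speed Limit

**Lemma B.1 (Single layers).**

*(a) A first-layer function $v$ satisfies $\|v\|_{H^2}\le C\|v\|$. Every $\psi\in H^2(I)$ has a weight of norm at most $C\|\psi\|_{H^2}$. If $\psi$ vanishes near the endpoints, this weight can be chosen, linearly in $\psi$, so that $\langle\psi,v\rangle=(\psi''/m,v'')$ for all $v$. We always make this choice.*

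*(b) A second-layer function $h$ satisfies $|\nabla h|\le\|h\|$ and $|\nabla h(z)-\nabla h(\tilde z)|\le C\|h\||z-\tilde z|^{1/2}$.*

*(c) For $f\in H^2(I)^r$ we have $(h\circ f)''=\nabla h(f)\cdot f''+\mathcal T_fh$. The operator $\mathcal T_f$ maps weights to $L^2(I)$ and has adjoint*
$$\mathcal T_f^*q\,(L,b)=\kappa\sum_{x:\,L\cdot f(x)=-b}|L\cdot f'(x)|\,q(x).$$
*For every measurable set $\mathcal S$ of mixing vectors,*
$$\|1_{\mathcal S}\mathcal T_f^*q\|^2\le C\|f\|_{H^2}\|q\|_2^2\;\mathbb E\big[1_{\mathcal S}|L|\,\|L\cdot f'\|_\infty^2\big].\tag{6}$$

*(d) Let $k_L\in H^2(\mathbb R)$ have compact support for each $L$. If the weight $k_L''(-b)/(\kappa p(b))$ is square integrable, it represents $z\mapsto\mathbb E\,k_L(L\cdot z)$.*

*Proof.* We use $\varphi''=\kappa\delta_0$ throughout. This identity gives (d) directly.

(a) Let $p_0$ be the density of $(L^0,b^0)$, so that $m(x)=\kappa^2\int|l|^3p_0(l,-lx)\,dl$. If $v$ has weight $w$, then $v''(x)=\kappa\int w(l,-lx)\,l^2p_0(l,-lx)\,dl$. Cauchy–Schwarz gives the $H^2$ bound.

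Now consider the weight $\kappa|L^0|\,(1_I\psi''/m)(-b^0/L^0)$. Its inner product with $v$ is $(\psi''/m,v'')$. By symmetry of $p_0$, it represents $\frac12\int_I|x-\tilde x|\psi''(\tilde x)\,d\tilde x$. This function equals $\psi$ when $\psi$ vanishes near the endpoints. Otherwise the difference is affine, and is represented by a combination of the weights $L^0$ and $b^0$.

(b) Apply Cauchy–Schwarz. Given $L$, the signs of $L\cdot z+b$ and $L\cdot\tilde z+b$ differ with probability at most $|L||z-\tilde z|$.

(c) For a continuous weight $w$ of polynomial growth,
$$\nabla^2h(z)=\kappa\,\mathbb E\big[w(L,-L\cdot z)\,p(L\cdot z)\,LL^\top\big].\tag{7}$$
In this case $\mathcal T_fh=\nabla^2h(f)(f',f')$, and the area formula gives the adjoint.

Put $z_L=L\cdot f$. Between two points of a level set of $z_L$ there is a zero of $z_L'$. Hence the sum of $|z_L'|$ over a level set is at most $\|z_L'\|_\infty+\|z_L''\|_{L^1}\le C|L|\|f\|_{H^2}$. By Cauchy–Schwarz,
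$$|\mathcal T_f^*q|^2\le C|L|\|f\|_{H^2}\sum_{z_L(x)=-b}|z_L'|\,q^2 .$$
Integrating in $b$ and $L$ gives (6). General weights follow by density. □

*Proof of Theorem 2.3.* Apply Lemma B.1 layer by layer. It gives $\|u\|_{H^2}\le C$ on the unit ball around the initial weights. On that ball, (4) yields $W\le\omega^2(c,u)\le C$. Reaching level $\ell$ requires $W\ge(1-\ell)B|I|/4$, so the flow must first leave the ball. At the exit time, $1\le\tau\int_0^\tau\|\dot\theta\|^2\le C\tau$. □

*Proof of Proposition 3.2.* The quantity $\mathsf g^2-\|f\|^2$ is conserved and positive, so $1+\|u\|_{H^2}\le C\mathsf g^2$. Together with (4) and the energy identity, this gives
$$C^{-1}(1+W)\le\mathsf g^2\le C+2\tau W\le C(1+\tau)B .$$
Test the first-layer equation with $R$, whose weight has norm at most $C\omega^2(1+\mathsf g^2/B)$. Before $T_\ell$ we obtain
$$\dot W\ge\frac{\mathsf g^2}{C(1+\mathsf g^2/B)^2}\ge\frac1C\min\Big(1+W,\ \frac B{1+\tau}\Big).$$
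The first entry of the minimum is the smaller one only on an initial interval $[0,\tau_1]$, and $\tau_1\le C\log B$. Afterwards $W\ge\frac BC\log\frac{1+\tau}{1+\tau_1}$. Since $W\le CB$, it follows that $\tau\le C\log B$. □

## C Analysis of the Amplitude Equation

Differentiating (2) gives
$$B\dot\rho=-\Theta,\qquad\Theta:=(m|G|^2+n)\rho+a_2\dot s .\tag{8}$$
On $[0,\tau_*]$ the functions $s$ and $a_2$ are nonnegative and nondecreasing, and $\rho$ decreases from $1$. For $r=1$,
$$\rho=\exp\big(-\tau(mG_1^2+n)/B\big),\qquad\tau_*\asymp B .\tag{9}$$

**Lemma C.1 (A priori bounds).** *Let $r\ge2$. Then $\tau_*\le C\log B$, and on $[0,\tau_*]$,*
$$|a|+s\le C\sqrt B,\qquad|\dot\rho|\le C,\qquad\|\dot s/s\|_{C^2}\le C .$$
*The $C^2(I)$ norms of $\rho,\dot\rho,s,\dot s,\Theta,U$ and $a/\tau$ are at most $Ce^{C\tau}$.*

*Proof.* Positivity of $\mathcal K$ gives $\max s\le K_1\min s$. Since $\rho_*\le\rho\le1$, the values of $a_2$ are also comparable across $I$. Let $S$ and $A$ be the values of $s$ and $a_2$ at one fixed point. Then $\dot S\asymp A$ and $\dot A\asymp S$. Hence $S^2-\varepsilon^2\asymp A^2$, and $S+A$ grows at an exponential rate between $1/C$ and $C$.

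All terms of $U$ are nonnegative, so $SA\le B$. Together with $|a_1|\le C\tau$, this gives the bounds on $\tau_*$, $a$, $s$ and $\dot\rho$.

The explicit kernel shows that $\mathcal K$ maps $C(I)$ boundedly into $C^2(I)$. Therefore $\|\dot s\|_{C^2}\le CA$ and $\|s\|_{C^2}\le CS$, which bounds $\dot s/s$. Finally, for each $x$ the pair $(\rho,a_2/\sqrt B)$ solves a linear ODE whose coefficients are bounded in $C^2(I)$. Thus $\|\rho\|_{C^2}\le Ce^{C\tau}$. The remaining bounds follow from (2) and (8). □

*Proof of Theorem 2.2.* In the range of Theorem 2.1, $\mathscr L/\mathscr L(0)=|I|^{-1}\int\rho^2+o(1)$. Both rank-one statements follow from (9), with $\rho_*$ small and $\delta_0<\delta$.

Let $r\ge2$. For small $\delta_0$, Lemma C.1 gives $\tau_*\le\delta\log\omega$. On $[0,\tau_*]$,
$$1-\rho=sa_2/B+O(B^{-1}\log B).\tag{10}$$

*The level $\ell$ is reached before $\tau_*$.* Fix $K_2>K_0K_1$. Suppose that $a_2(x)\ge K_2a_2(\tilde x)$ at some time. Then $sa_2$ is at least as large at $x$ as at $\tilde x$, so $\rho(x)\le(1+o(1))\rho(\tilde x)$ by (10). For large $B$ this implies $\dot a_2(x)\le K_2\dot a_2(\tilde x)$. Hence $\max a_2\le K_2\min a_2$ throughout. At time $\tau_*$, (10) now gives
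$$\max\rho\le1-\frac{1-\rho_*}{K_1K_2}+o(1).$$
Since $\ell>\ell_*$, we can choose $\rho_*$ and $K_2$ so that the limit of the right side is below $\sqrt\ell$.

*The time.* By the Perron–Jentzsch theorem, the eigenvalue $\lambda^2$ has a positive continuous eigenfunction $\psi$. If $\rho$ is replaced by a constant $\rho_0$, the equations for $(s,a_2)$ have the solution
$$\big(\psi\cosh\rho_0\lambda\tau,\ \ \lambda^{-1}m\psi\sinh\rho_0\lambda\tau\big).$$
These equations have positive coefficients, so comparison applies. Taking $\rho_0=1$ gives $sa_2\le Ce^{2\lambda\tau}$. By (10), level $\ell$ is not reached before $\tau=\frac1{2\lambda}\log B-C$.

Next fix $\rho_0\in(\rho_*,1)$. Comparison from below shows that $\min\rho$ reaches $\rho_0$ by time $\frac1{2\rho_0\lambda}\log B+O(1)$. At that moment $S+A\asymp\sqrt B$, with constants depending on $\rho_0$. The exponential growth of $S+A$ then forces $\tau_*$ to occur within a further time $O(1)$. Letting $\rho_0\to1$ completes the proof. □

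*Proof of Corollary 3.1.* At time $T_\ell$, (10) and the comparisons in Lemma C.1 give $a_2\asymp\sqrt B$ on $I$. Also $|a_1|\le C\log B$, and $a_k=0$ for $k\ge3$. Apply Theorem 2.1. □

## D Proof of Theorem 2.1

### D.1 Conventions

Put $\eta=\omega^{-1/20}$, $M=\omega^\delta$ and $\bar\tau=\tau+\eta^2$. We write $O^*(X)$ for a quantity bounded by $CM^CX$. The exponent $\delta$ is chosen last, so that the finitely many factors $CM^C$ below are at most $\eta^{-1/20}$ for large $\omega$.

Set $(\iota,\mu)=(1,1)$ if $r\ge2$, and $(\iota,\mu)=(0,1/\min(B,M))$ if $r=1$. An *envelope* is a function whose $C^2(I)$ norm is $O^*(1)$. On the time interval of the theorem, (9) and Lemma C.1 show that $\rho,\dot\rho,G,\dot s,\Theta,U$ and $a/\tau$ are envelopes. They also give
$$\tau\le M,\qquad|\dot\rho|\le C\mu,\qquad e^{C\mu\tau}=O^*(1).$$

We use the following averaging rule:
$$\|v\|_{C^{1/2}}=O^*(1)\quad\Longrightarrow\quad|(v,c)|+|(v,c^2-\tfrac12)|=O^*(\omega^{-1/2}).\tag{11}$$
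Let $0\le\chi\le1$ be a smooth cutoff with $|\chi^{(j)}|\le C\eta^{-3j}$. It vanishes near the endpoints of $I$, and equals $1$ at distance at least $\eta^3$ from them. Call a curve $f$ *close* if
$$\|f\|_{H^2}=O^*(1),\quad\|f-f_0\|_{C^1}=O^*(\eta),\quad\|f-f_0\|_{H^1}=O^*(\eta^{3/2}),\quad\|f-f_0\|_\infty=O^*(\eta^2).$$

### D.2 Ripples

Let $\mathcal G=\{L:|L_1|\ge\eta^{3/4}|L|\}$. It contains the ball $\mathcal N$ of radius $\frac12$ around $\mathbf e_1$. For close $f$ and $L\in\mathcal G$, the function $z_L=L\cdot f$ is monotone, with $z_L'/(L_1F')\in[\frac12,\frac32]$. Given an envelope $\beta$, define $k_L$ by
$$k_L(z_L(x))=\omega^{-2}\kappa^2|L_1F'(x)|^3\,p(z_L(x))\,\chi(x)\beta(x)c(x).$$
Put $k_L=0$ outside $z_L(I)$, and also for $L\notin\mathcal G$. Let $Y[f,\beta]$ be the weight given by Lemma B.1(d).

Let $\tilde f$ be a second close curve. Let $X_L(x)\in I$ minimize $|L\cdot\tilde f(X)-L\cdot f(x)|$. Then
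$$|X_L(x)-x|\le C\,|L|\,|L_1|^{-1}\|f-\tilde f\|_\infty.\tag{12}$$
Put $n_L=\kappa^2|L_1F'|^3p(L_1F)$, so that $\mathbb E\,n_L=n$. We measure the phase difference between the two curves by
$$Q(\beta)=\mathbb E\,1_{\mathcal G}\int_I\beta\,n_L\sin^2\frac{\omega(X_L-x)}2\,dx .$$

**Lemma D.1 (Ripple estimates).** *Let $Y=Y[f,\beta]$ and $\tilde Y=Y[\tilde f,\tilde\beta]$.*

*(a) We have $\omega^2\sup_z|Y(z)|+\omega\sup_z|\nabla Y(z)|=O^*(1)$ and $\|Y+\mathcal T_f^*(\beta c)\|=O^*(\eta)$.*

*(b) We have $\|\omega^2\tilde Y(f)-n\tilde\beta c\|_2\le C\|\tilde\beta\|_\infty Q(1)^{1/2}+O^*(\eta)$.*

*(c) Both $\omega^2(\beta c,\tilde Y(f))$ and $\langle Y,\tilde Y\rangle$ equal $\frac12\int n\beta\tilde\beta-Q(\beta\tilde\beta)+O^*(\eta^{3/2})$. In particular,*
$$\|Y[f,\beta]-Y[\tilde f,\beta]\|^2=2Q(\beta^2)+O^*(\eta^{3/2}).\tag{13}$$

*Proof.* The sup bounds follow from the definition. Differentiating twice shows that the weight at $b=-z_L(x)$ is
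$$-\kappa|L_1F'|^3(z_L')^{-2}\chi\beta c+O^*\big(\omega^{-1}\eta^{-6}(1+|L|)^C(1+|f''|)\big).$$
Moreover, $\big||L_1F'|^3(z_L')^{-2}-|z_L'|\big|\le C|L||f'-f_0'|$ and $\|1-\chi\|_2\le C\eta^{3/2}$. Hence
$$\|Y+1_{\mathcal G}\mathcal T_f^*(\beta c)\|=O^*(\eta^{3/2}).\tag{14}$$
Outside $\mathcal G$ we have $\|L\cdot f'\|_\infty\le C\eta^{3/4}|L|$, and $\mathbb E[1_{\mathcal G^c}|L|^3]\le C\eta^{3/4}$. By (6), the remaining part of $\mathcal T_f^*(\beta c)$ has norm $O^*(\eta^{9/8})$. This proves (a).

By definition,
$$\omega^2\tilde Y(f)=\mathbb E\,1_{\mathcal G}\,\kappa^2|L_1F'(X_L)|^3p(L\cdot f)\,(\chi\tilde\beta)(X_L)\cos\omega X_L .$$
By (12), this differs from $\mathbb E\,1_{\mathcal G}n_L\tilde\beta\cos\omega X_L$ by $O^*(\eta^2)$ in $L^1$. The difference is $O^*(1)$ pointwise, so it is $O^*(\eta)$ in $L^2$. Also $\mathbb E\,1_{\mathcal G^c}n_L=O(\eta^3)$. Part (b) now follows from Cauchy–Schwarz.

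For (c), use
$$\cos\omega x\cos\omega X=\tfrac12-\sin^2\tfrac{\omega(X-x)}2+\tfrac12\cos\omega(X+x).$$
The derivative of $X_L+x$ is at least $1$ and has variation $O^*(\eta^{-3/4})$. The last term therefore contributes $O^*(\omega^{-1}\eta^{-3/4})$, by integration by parts. This proves the first formula. Since $\tilde Y$ is supported on $\mathcal G$, (4), (a) and (14) give
$$\omega^2(\beta c,\tilde Y(f))=-(\beta c,\mathcal T_f\tilde Y)+O^*(\omega^{-1})=\langle Y,\tilde Y\rangle+O^*(\eta^{3/2}).\qquad\square$$

### D.3 Decomposition of the trajectory

For an envelope $\beta$, define a first-layer function and a second-layer weight by
$$P[\beta]=\omega^{-2}\chi m\beta Gc,\qquad D[\beta](L,b)=\tfrac12L_2\int_I\beta a_2\,\varphi'(L_1F+b)\,dx,$$
with $D=0$ if $r=1$. Then
$$\langle D[\beta],k\rangle=\tfrac12\big(\beta a_2,\partial_2k(f_0)\big),\qquad D[\rho](f_0)=0,\qquad\nabla D[\rho](f_0)=\dot s\,\mathbf e_2 .$$
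Put $V[\beta]=(P[\beta],\,Y[f_\tau,\beta]+D[\beta])$. The predicted velocity is $V=V[\rho]$. Define the deviations
$$\xi=(\phi,\gamma)=\theta_\tau-\theta_0-\int_0^\tau V,\qquad Z=R-\rho c .$$
Thus
$$f=f_0+\omega^{-2}\chi ac+\phi,\qquad g=\bar g+\bar Y+\gamma,\qquad\omega^2u=Uc-BZ,$$
where $\bar g=g|_{\tau=0}+\int_0^\tau D[\rho]$ and $\bar Y=\int_0^\tau Y[f_\sigma,\rho_\sigma]\,d\sigma$. Note that $\bar g(f_0)=y_0$ and $\nabla\bar g(f_0)=G$.

Write $Q_{\sigma\tau}$ for $Q$ with $(\tilde f,f)=(f_\sigma,f_\tau)$. The relative energy is
$$\mathcal E=\int_0^\tau\|\dot\xi\|^2+B\|Z\|_2^2+\int_0^\tau Q_{\sigma\tau}(1)\,d\sigma+\iota\|\xi\|^2 .$$
We work on the maximal initial time interval on which
$$\mathcal E\le\eta\bar\tau,\qquad\|\phi\|_2\le M^2\eta^{5/2},\tag{H}$$
and we improve both bounds. Both quantities are continuous and vanish at $\tau=0$.

Under (H) we have $\|\xi\|\le\int_0^\tau\|\dot\xi\|\le\eta^{1/2}\bar\tau$. By (5), $f$ is close, so the ripples are well defined. Moreover $\|u\|_{H^2}=O^*(1)$, and $\|u\|_2=O^*(\omega^{-1})$ because $B\le\omega^2$. Hence
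$$\|u\|_{C^1}=O^*(\eta^5).\tag{15}$$

**Taylor remainders.** The weight $D[\rho]$ is $O^*(|L_2|)$, and it is Lipschitz in $b$ with constant $O^*(|L_2|/|L_1|)$. It is therefore $\frac12$-Hölder in $b$ with the integrable constant $O^*(|L_2||L_1|^{-1/2})$. By (7), each $k\in\{\bar g,D[\rho]\}$ has norm $O^*(1)$ in $C^{2,1/2}$ on bounded sets.

For such $k$, put $N=\nabla k(f_0)$, $\Delta=f-f_0$ and $v_k=k(f)-k(f_0)-N\cdot\Delta$. Then
$$v_k'=(\nabla k(f)-N)\cdot f'-N'\cdot\Delta,$$
$$v_k''=\big[\nabla^2k(f)(f',f')-N'\cdot f'-N'\cdot\Delta'\big]+(\nabla k(f)-N)\cdot f''-N''\cdot\Delta .$$
The bracket is $O^*(\eta)$ pointwise, because $N'=\nabla^2k(f_0)f_0'$. It is also $O^*(1)$ in $C^{1/2}$. With (11), this gives
$$\|v_k\|_{C^1}=O^*(\eta^2),\qquad\|v_k\|_{H^2}=O^*(\eta),\qquad(\rho c,v_k'')=O^*(\eta^2).\tag{16}$$

The output now decomposes as
$$u=\omega^{-2}\chi\,G\cdot a\,c+G\cdot\phi+\bar Y(f)+\gamma(f)+v_{\bar g}.\tag{17}$$
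By (15)–(17), $\|\gamma(f)\|_{H^1}=O^*(\eta^{3/2})$. The chain rule and Lemma B.1(b) then yield
$$\|\partial_1\gamma(f)\|_2=O^*(\eta^{3/2}),\qquad\|\nabla\gamma(f)-\nabla\gamma(f_0)\|_\infty=O^*(\eta^{3/2}).\tag{18}$$

### D.4 Expansions of the residual and the velocity

**Lemma D.2 (Residual).** *For every envelope $\beta$,*
$$-B(Z,\beta c)=\langle V[\beta],\xi\rangle-\int_0^\tau Q_{\sigma\tau}(\beta\rho_\sigma)\,d\sigma+O(\iota\|\beta\|_\infty\|\xi\|^2)+O^*(\eta^{3/2}\bar\tau).$$

*Proof.* We omit errors of size $O^*(\eta^{3/2}\bar\tau)$. The left side is $\omega^2(u,\beta c)-\frac12\int\beta U$. By Lemma D.1(c), the part $\bar Y(f)$ of $u$ contributes
$$\tfrac12\int_I\beta n\int_0^\tau\rho-\int_0^\tau Q_{\sigma\tau}(\beta\rho_\sigma)\,d\sigma .$$
The remainder $u_1=u-\bar Y(f)$ satisfies (15), so by (4) it contributes $-(\beta c,u_1'')$. With $N=\nabla(\bar g+\gamma)(f)=G+\nabla\gamma(f)+O^*(\eta^2)$, we have
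$$u_1''=\big[\nabla^2\bar g(f)(f',f')+N\cdot f_0''-y_0''\big]+\mathcal T_f\gamma-\chi\,N\cdot a\,c+N\cdot\phi''+O^*(\eta^5).$$
We treat these terms in order.

- The bracket is negligible by (11).
- The term $\mathcal T_f\gamma$ contributes $\langle Y[f,\beta],\gamma\rangle$, by Lemma D.1(a).
- The next term contributes $\frac12\int\beta\,G\cdot a+\langle D[\beta],\gamma\rangle$, by (11), (18) and $a=O^*(\tau)$.
- The term $N\cdot\phi''$ contributes $\langle P[\beta],\phi\rangle-(\beta c,\nabla\gamma(f)\cdot\phi'')$, by Lemma B.1(a).

The last inner product is at most $C\|\beta\|_\infty\|\xi\|^2$. For $r=1$ it is negligible by (18). Summing the contributions and using the definition of $U$ proves the lemma. □

For $r\ge2$, define
$$\zeta(v)=\omega^2(R,v)+(\rho c,v''),\qquad\mathcal Z=\zeta(\dot s\phi_2+v_{D[\rho]}),\qquad\mathcal B=\tfrac12\big(\rho\dot a_2,\partial_2\gamma(f_0)\big)-(\rho c,\dot s\phi_2'').$$
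For $r=1$, put $\mathcal Z=\mathcal B=0$.

**Lemma D.3 (Velocity).** *We have $\|V\|^2=\frac12\int\rho\Theta+O^*(\eta^{3/2})$ and*
$$\langle\dot\xi,V\rangle=-B(Z,\dot\rho c)+\mathcal B+\mathcal Z+O(\iota\mathcal E)+O^*(\eta^{3/2}).$$

*Proof.* We omit errors of size $O^*(\eta^{3/2})$, and write $P,Y,D$ for the parts of $V$. Their squared norms are $\frac12\int m\rho^2|G|^2$, $\frac12\int n\rho^2$ and $\frac12\int\rho a_2\dot s$. Also $\langle Y,D\rangle=O^*(\omega^{-1})$. This proves the first claim.

Now insert $V$ into (3), with $R=\rho c+Z$. By (11), (18) and Lemma C.1,
$$\omega^2(R,\nabla g(f)\cdot P)=\tfrac12\int m\rho^2|G|^2+(Z,m|G|^2\rho c)+\tfrac12\big(\rho\dot a_2,\partial_2\gamma(f_0)\big)+O\big(\iota\sqrt B\|Z\|_2\|\gamma\|\big).$$
By Lemma D.1 with $\tilde f=f$,
$$\omega^2(R,Y(f))=\tfrac12\int n\rho^2+(Z,n\rho c).$$
Finally $D(f)=\omega^{-2}\chi\dot sa_2c+\dot s\phi_2+v_D$. Using (16) and $\|\phi\|_{H^1}=O^*(\eta^{3/2})$, we get
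$$\omega^2(R,D(f))=\tfrac12\int\rho a_2\dot s+(Z,a_2\dot sc)-(\rho c,\dot s\phi_2'')+\mathcal Z .$$
Add the three identities, subtract $\|V\|^2$, and use (8). □

**Lemma D.4 (Low-frequency reaction).** *For $r\ge2$,*
$$|\mathcal Z|\le C\|\dot\gamma\|\|\xi\|+C\mathcal E+O^*\big(\eta\|\dot\gamma\|+\eta^{3/2}\big).$$

*Proof.* **Step 1: a bound on $\zeta$.** Suppose that the $H^1$, $C^1$ and $H^2$ norms of $v$ are $O^*(\eta^{3/2})$, $O^*(\eta)$ and $O^*(\eta^{1/2})$, respectively. We claim that
$$|\zeta(v)|\le C\|\dot\gamma\|\|v\|_{H^2}+O^*\big(\eta\|\dot\gamma\|+\eta^{3/2}\big).\tag{19}$$
For $L\in\mathcal N$, apply a bounded $H^2$ extension operator to $v\circ z_L^{-1}$. This gives a function $k_L$ supported in a fixed bounded interval. By Lemma B.1(d), the function $k(z)=\mathbb E[k_L(L\cdot z)\mid L\in\mathcal N]$ satisfies
$$k(f)=v,\qquad|\nabla k(f)|\le C|v'|,\qquad\|k\|\le C\|v\|_{H^2}+C\|v'\|_\infty\|f''\|_2=C\|v\|_{H^2}+O^*(\eta).$$
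By (3), $\omega^2(R,v)=\langle\dot\gamma+Y[f,\rho]+D[\rho],k\rangle$. Lemmas B.1 and D.1(a) show that both $\langle Y[f,\rho],k\rangle+(\rho c,v'')$ and $\langle D[\rho],k\rangle$ are $O^*(\|v'\|_2+\eta\|k\|)$. This proves (19). By (16), the bound applies to $v_{D[\rho]}$.

**Step 2: splitting $\dot s\phi_2$.** Put $q=\dot s/s$ and $\hat f=f_0+\phi$. Then $\|q\|_{C^2}\le C$ and $\|\hat f\|_{H^2}\le C$. By (17), $\dot s\phi_2=qv_2-qv_1$, where
$$v_1=G_1\phi_1+\gamma(\hat f)+v_{\bar g},\qquad v_2=u-\omega^{-2}\chi\,G\cdot a\,c-\bar Y(f)-\big(\gamma(f)-\gamma(\hat f)\big).$$
Using Lemma D.1(b), $|a|\le C\sqrt B$ and $\tau\le CB$, we obtain
$$\omega^2\|v_2\|_2\le B\|Z\|_2+C\int_0^\tau Q_{\sigma\tau}(1)^{1/2}d\sigma+C\sqrt B\|\gamma\|+O^*(\eta)\le C\sqrt{B\mathcal E}+O^*(\eta).$$
Since $\|v_2\|_{H^2}=O^*(1)$, (5) gives $\|v_2\|_{C^1}=O^*(\eta^5)$. By (4),
$$|\zeta(qv_2)|\le\omega^2|(Z,qv_2)|+O^*(\eta^5)\le C\mathcal E+O^*(\eta^{3/2}).$$

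The identity $v_1=v_2-s\phi_2$ gives the $H^1$ and $C^1$ bounds required in Step 1. Lemma B.1(c) gives $\|v_1\|_{H^2}\le C\|\xi\|+O^*(\eta)$. Applying (19) to $qv_1$ completes the proof. □

### D.5 The energy bound

Let $\Lambda[\beta]$ be the version of $\langle V[\beta],\xi\rangle$ in which each increment of $\gamma$ is paired with the ripple on the curve of its own time:
$$\Lambda[\beta]=\langle P[\beta],\phi\rangle+\langle D[\beta],\gamma\rangle+\int_0^\tau\langle Y[f_\sigma,\beta],\dot\gamma_\sigma\rangle\,d\sigma .$$
By (13) and Young's inequality, for $\nu\in\{1,\mu\}$,
$$\big|\langle V[\beta],\xi\rangle-\Lambda[\beta]\big|\le\frac2{3\nu}\int_0^\tau Q_{\sigma\tau}(\beta^2)\,d\sigma+\frac{3\nu}4\int_0^\tau\|\dot\gamma\|^2+O^*(\eta^{3/2}\tau).\tag{20}$$
Take $\beta=\dot\rho$ and $\nu=\mu$. Together with Lemma D.2, this gives
$$\Lambda[\dot\rho]=-B(Z,\dot\rho c)+O(\mu\mathcal E)+O^*(\eta^{3/2}).$$
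Direct differentiation gives $\frac d{d\tau}\Lambda[\rho]=\langle V,\dot\xi\rangle+\Lambda[\dot\rho]+\mathcal B+O^*(\eta^{3/2})$. Combining these two identities with Lemma D.3, we find
$$\frac d{d\tau}\Lambda[\rho]=2\langle V,\dot\xi\rangle-\mathcal Z+O(\mu\mathcal E)+O^*(\eta^{3/2}).\tag{21}$$

Next, substitute $\dot\theta=V+\dot\xi$ and $R=\rho c+Z$ into the energy identity (3). By (8), (11) and Lemma D.3,
$$\tfrac B2\int_I(1-\rho^2)c^2=\int_0^\tau\|V\|^2+O^*(\eta^{3/2}\tau).$$
Therefore
$$\int_0^\tau\|\dot\xi\|^2+\tfrac B2\|Z\|_2^2=-B(Z,\rho c)-2\int_0^\tau\langle V,\dot\xi\rangle+O^*(\eta^{3/2}\tau).$$
Apply Lemma D.2 with $\beta=\rho_\tau$, then (20) with $\nu=1$, and then (21). Since $\rho$ decreases in time,
$$Q_{\sigma\tau}(\rho_\tau\rho_\sigma)\ge Q_{\sigma\tau}(\rho_\tau^2)\ge\rho_*^2\,Q_{\sigma\tau}(1).$$
We arrive at
$$\tfrac14\int_0^\tau\|\dot\xi\|^2+\tfrac B2\|Z\|_2^2+\tfrac{\rho_*^2}3\int_0^\tau Q_{\sigma\tau}(1)\,d\sigma\le C\iota\|\xi\|^2+\int_0^\tau\big(|\mathcal Z|+C\mu\mathcal E\big)+O^*(\eta^{3/2}\bar\tau).$$

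Now use Lemma D.4 and $\|\xi\|^2\le2\int_0^\tau\|\dot\xi\|\|\xi\|$. After absorbing $\int\|\dot\xi\|^2$ by Young's inequality, we get
$$\mathcal E\le C\mu\int_0^\tau\mathcal E+O^*(\eta^{3/2}\bar\tau).$$
Grönwall's lemma gives $\mathcal E=O^*(\eta^{3/2}\bar\tau)\le\frac12\eta\bar\tau$. This improves the first bound in (H).

### D.6 Pinning of the hidden curve

Let $d(\sigma,\tau)=\|Y[f_\sigma,1]-Y[f_\tau,1]\|$. By (13) and (H), $\int_0^\tau d(\sigma,\tau)^2d\sigma\le3\eta\bar\tau$. Fix $\tau_1\ge\eta^2$, and take $\sigma\le\tau$ in $[\tau_1,2\tau_1]$. Averaging the triangle inequality over a third time in $[0,\tau_1]$ gives $d(\sigma,\tau)^2\le C\eta$. Hence
$$Q_{\sigma\tau}(1)\le C\eta .$$

This controls phases only modulo $2\pi$, so we divide the path into short steps. Put $\psi=\omega(\phi_\tau-\phi_\sigma)$. It differs from $\omega(f_\tau-f_\sigma)$ by $O^*(\omega^{-1})$, uniformly on $I$.

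Suppose that $\|\psi\|_\infty\le c_0$, where $c_0$ is a small constant. Let $L\in\mathcal N$, and let $x$ be at distance at least $1/\omega$ from the endpoints. By (12), $\omega|X_L-x|<1$. Thus $X_L$ is an interior point, and $|X_L-x|\asymp|L\cdot(f_\tau-f_\sigma)(x)|$. Integrating over $x$ and over $L\in\mathcal N$, and then using (5), gives
$$\|\psi\|_2^2\le CQ_{\sigma\tau}(1)+C/\omega\le C\eta,\qquad\|\psi\|_\infty\le C\eta^{3/8}\|\psi\|_{H^2}^{1/4}.$$

Suppose also that the path of $\phi$ from $\sigma$ to $\tau$ has length at most $c_1\omega^{-1}\eta^{-3/2}$, with $c_1$ small. Then the second bound is at most $c_0/2$. By continuity in $\tau$, the assumption $\|\psi\|_\infty\le c_0$ therefore holds along any step of that length. Each such step moves $\phi$ by at most $C\eta^{1/2}/\omega$ in $L^2$.

By (H), the path over $[\tau_1,2\tau_1]$ has length at most $C\tau_1\eta^{1/2}$. It splits into at most $1+C\tau_1\omega\eta^2$ such steps. Its displacement in $L^2$ is thus at most $C(\omega^{-1}+\tau_1\eta^{5/2})$. On $[0,\eta^2]$ we have $\|\phi\|\le2\eta^{5/2}$ directly. Summing over dyadic intervals gives
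$$\|\phi\|_2\le C\big(M\eta^{5/2}+\omega^{-1}\log\omega\big)\le\tfrac12M^2\eta^{5/2}.$$

Both bounds in (H) are now improved, so (H) holds on the whole time interval of the theorem. Finally,
$$\|\phi\|_{H^2}+\sqrt B\|Z\|_2=O^*(\eta^{1/2}),\qquad\|\omega^{-2}(1-\chi)ac\|_{H^2}=O^*(\eta^{3/2}).$$
For large $\omega$ their sum is at most $\omega^{-1/50}$. This proves Theorem 2.1. □

## References

[1] J. Aiad, H. Yang, S. Zhang. Low-rank neural network structure is sufficient for global convergence: a mean-field perspective. Preprint.

[2] S. Zhang, H. Zhao, Y. Zhong, H. Zhou. Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301.

[3] S. Zhang, H. Zhao, Y. Zhong, H. Zhou. Structured and balanced multi-component and multi-layer neural networks. arXiv:2407.00765.

[4] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

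[5] Y. Wang, Y. Gu. General frequency principle for linear approximation classes. arXiv:2610.41179.

[6] A. Ganguli, E. Constantinescu. A function-space dichotomy for compositional learning: exponential sub-optimality of the neural tangent kernel. arXiv:2607.06382.

[7] E. Littwin, O. Saremi, S. Zhai, V. Thilak, H. Goh, J. M. Susskind, G. Yang. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364.

[8] B. Bordelon, A. Atanasov, C. Pehlevan. How feature learning can improve neural scaling laws. arXiv:2409.17858.

[9] C. M. Dafermos. The second law of thermodynamics and stability. Arch. Rational Mech. Anal. 70, 1979.

[10] R. Abeyaratne, C. Chu, R. D. James. Kinetics of materials with wiggly energies: theory and application to the evolution of twinning microstructures in a Cu-Al-Ni shape memory alloy. Philos. Mag. A 73, 1996.

[11] G. Bourdaud, Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. J. Funct. Anal. 97, 1991.
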